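# A Short Convergence Proof for Stochastic Variance-Reduced PCA with Arbitrary Mini-Batch Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Klabjan (2020) proved that two stochastic variance-reduced PCA algorithms, VR Power and VR HB Power, converge globally at a linear rate under explicit conditions on the epoch length and the batch size. We derive both theorems from one short argument. Up to scaling, the first algorithm is the second with zero momentum, and the largest rescaled variance within an epoch satisfies a single linear inequality. Solving this inequality replaces the random matrix expansions and second-moment recurrences of the original proofs. The argument is self-contained, and it lowers the constants in the batch size conditions from 16 and 128 to 5 and 65.

## 1 Introduction

For data vectors $a_1,\dots,a_n\in\mathbb R^d$, principal component analysis (PCA) asks for a leading unit eigenvector $u_1$ of $C=\frac1n\sum_{l=1}^n a_la_l^T$. Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $C$, and let $\Delta=1-\lambda_2/\lambda_1$. Power iteration reaches accuracy $\epsilon$ in $\mathcal O(\frac1\Delta\log\frac1\epsilon)$ steps, but every step reads all the data.

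Variance reduction (Johnson and Zhang, 2013) replaces most of these passes by cheap stochastic steps. Shamir (2015) applied it to PCA. Xu et al. (2018) added the momentum of Polyak (1964), proposed the projected gradient estimator used below, and analyzed the iteration through Chebyshev polynomials. Both papers give probabilistic guarantees from a good initial vector.

Kim and Klabjan (2019, 2020) added a step size to the momentum method and measured the error by a ratio of two expectations. The main results of the 2020 paper, its Theorems 3.4 and 3.8, bound this ratio with a rate of $3/4$ per epoch from any initial vector not orthogonal to $u_1$. The two theorems are proved separately, through eleven lemmas in total. The momentum case is the harder one. It solves a third-order recurrence for second moments, expands a product of random $2d\times2d$ matrices over all subsets of its factors, and collects the terms with a product inequality for Chebyshev polynomials.

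We know of no other proof of these two theorems. Kim et al. (2023) extend VR Power to scale invariant problems, but their result is local and has no momentum. Aguié et al. (2026) analyze the noisy power method with momentum, assuming that the noise is small in norm at every step. The batch size conditions considered here control only its second moment.

In this paper, we write the deviation of an iterate from its mean as a sum of orthogonal noise terms with *deterministic* coefficients. The variance of each noise term is bounded by the error at the start of the epoch plus the variance of an earlier iterate. The largest rescaled variance $M$ therefore satisfies
$$M\le\gamma\,(\text{initial error}+M),$$
and the batch size condition makes $\gamma$ small. Table 1 lists what this argument replaces.

**Table 1:** The two proofs. Lemma numbers refer to Kim and Klabjan (2020).

| | Kim and Klabjan (2020) | This paper |
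|---|---|---|
| The two algorithms | Two analyses | One analysis |
| Second moments | A recurrence for each eigenvector, of third order with momentum (Lemmas 3.1, 3.5, A.4) | Squared mean plus variance |
| Variance bound | Expansion of random matrix products (Lemmas 3.2, 3.6, A.3, A.5) | One linear inequality |
| Batch size constants | 16 and 128 | 5 and 65 |

Several ingredients come from earlier work. The error measure, the separate bounds on its numerator and denominator, and the split $\frac34=\frac12+\frac14$ with its choice of epoch length are Kim and Klabjan's. The Chebyshev polynomials, and the fact that the variance is proportional to the initial error, appear in their paper and in Xu et al. (2018). Variation of constants and absorbing a maximum are textbook devices. Related convolution equations describe stochastic momentum methods for least squares (Paquette and Paquette, 2021).

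Our contributions are these.

1. We give one elementary proof of both theorems, using no result from the papers above.
2. The proof gives slightly more than the original statements: smaller batches, any sufficiently long epoch, and a range of momentum values.

Section 2 recalls the algorithms, Section 3 states the results, and Section 4 comments on their use. All proofs are in Appendix A.

## 2 Stochastic Variance-Reduced Algorithms for PCA

Norms are Euclidean for vectors and spectral for matrices. Both algorithms have a step size $\eta\in(0,1]$, an epoch length $m\ge1$ and a batch size $|S|$. Epoch $s$ starts from $w_0=\tilde w_s$ and returns $\tilde w_{s+1}=w_m$. We regard $\tilde w_0$ as fixed. If it is drawn at random, we condition on it.

Inner step $t$ draws a batch $S_t$ of $|S|$ indices uniformly and independently of the past, with or without replacement. Put
$$C_t=\frac1{|S|}\sum_{l\in S_t}a_la_l^T,\qquad P=I-\frac{w_0w_0^T}{\|w_0\|^2},$$
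with $P=I$ if $w_0=0$. The variance-reduced estimate of $Cw_t$ is $g_t=C(I-P)w_t+C_tPw_t$. It satisfies $(1-\eta)w_t+\eta g_t=Bw_t+\xi_t$, where
$$B=(1-\eta)I+\eta C,\qquad \xi_t=\eta(C_t-C)Pw_t .$$

### 2.1 VR Power

In this notation, an epoch of VR Power is
$$w_1=Bw_0,\qquad w_{t+1}=Bw_t+\xi_t\quad(1\le t<m).\tag{1}$$

### 2.2 VR HB Power

With momentum $\beta$, an epoch of VR HB Power is
$$w_1=Bw_0,\qquad w_{t+1}=2(Bw_t+\xi_t)-\beta w_{t-1}\quad(1\le t<m).\tag{2}$$

Both updates are linear once $P$ is fixed, and rescaling $w_0$ does not change $P$. So, with the same batches, the outer iterate $\tilde w_s$ of (2) with $\beta=0$ is $2^{(m-1)s}$ times that of (1). This deterministic factor cancels in the error measure below, so **it suffices to analyze (2)**.

## 3 Convergence Analyses

### 3.1 Notation

Let $Q=I-u_1u_1^T$. Following Kim and Klabjan (2020), define
$$\tilde\theta_s=\frac{E\|Q\tilde w_s\|^2}{E[(u_1^T\tilde w_s)^2]},\qquad \sigma^2=\frac1n\sum_{l=1}^n\|a_la_l^T-C\|^2 .$$
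For a unit initial vector, $\tilde\theta_0=(1-(u_1^T\tilde w_0)^2)/(u_1^T\tilde w_0)^2$.

The symmetric matrix $B$ has eigenvalues $b_k=1-\eta+\eta\lambda_k$, with $b_1>b_2\ge\dots\ge b_d\ge0$. Throughout, $0\le\beta<b_1^2$, and
$$h=\sqrt{b_1^2-\beta},\qquad \rho=b_1+h,\qquad \gamma=\frac{\eta^2\sigma^2m}{|S|\,h^2},\qquad c=\begin{cases}1/2,&\beta=0,\\ 2,&\beta>0.\end{cases}$$

Let $p_t(x)$ and $q_t(x)$ be the solutions of
$$f_{t+1}=2xf_t-\beta f_{t-1}\tag{3}$$
with $(p_0,p_1)=(1,x)$ and $(q_0,q_1)=(0,1)$. These are scaled Chebyshev polynomials. Kim and Klabjan use the same letters for their squares, up to a change of variable and index.

### 3.2 A Single Epoch

**Lemma 3.1.** *Fix $w_0$, run (2), and let $e_t=w_t-p_t(B)w_0$. Then $E[e_t]=0$ for $0\le t\le m$. If $\gamma<1$, then*
$$E\|e_m\|^2\le\frac{4c^2\gamma}{1-\gamma}\;p_m(b_1)^2\,\|Qw_0\|^2 .$$

This is the main step. It holds for every $w_0$, whatever its angle with $u_1$, so it can be averaged over the outcome of the earlier epochs.

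**Lemma 3.2.** *If $\gamma<1$ and $u_1^T\tilde w_0\ne0$, then every $\tilde\theta_s$ is well defined, and*
$$\tilde\theta_{s+1}\le\left(\max_{k\ge2}\frac{p_m(b_k)^2}{p_m(b_1)^2}+\frac{4c^2\gamma}{1-\gamma}\right)\tilde\theta_s .\tag{4}$$

The first term in (4) is the rate of the noiseless method, and the second is the cost of sampling. In each theorem below, the epoch length makes the first at most $1/2$ and the batch size makes the second at most $1/4$.

### 3.3 VR Power

**Theorem 3.3.** *Let $u_1^T\tilde w_0\neq0$, $0<\epsilon\le\tilde\theta_0$ and $\eta\in(0,1]$. If*
$$m\ge\frac{b_1\log2}{2(b_1-b_2)},\qquad |S|\ge\frac{5\eta^2\sigma^2m}{b_1^2},\tag{5}$$
*then VR Power satisfies $\tilde\theta_s\le(3/4)^s\tilde\theta_0$ for all $s$. In particular, $\tilde\theta_\tau\le\epsilon$ for $\tau=\lceil\log(\tilde\theta_0/\epsilon)/\log(4/3)\rceil$.*

This contains Theorem 3.4 of Kim and Klabjan (2020). Their step size $\eta=\Delta^\mu$, with $\mu\ge0$, lies in $(0,1]$. Since $b_1-b_2=\eta\lambda_1\Delta$, their condition (13) selects the least integer $m$ allowed by (5). Their condition (14) is our batch size condition with 16 in place of 5.

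### 3.4 VR HB Power

**Theorem 3.4.** *Let $u_1^T\tilde w_0\neq0$, $0<\epsilon\le\tilde\theta_0$, $\eta\in(0,1]$ and $b_2^2\le\beta<b_1^2$. If*
$$m\ge\frac{\rho\log8}{2(\rho-\sqrt\beta)},\qquad |S|\ge\frac{65\eta^2\sigma^2m}{b_1^2-\beta},\tag{6}$$
*then VR HB Power satisfies $\tilde\theta_s\le(3/4)^s\tilde\theta_0$ for all $s$. In particular, $\tilde\theta_\tau\le\epsilon$ for $\tau=\lceil\log(\tilde\theta_0/\epsilon)/\log(4/3)\rceil$.*

This contains Theorem 3.8 of Kim and Klabjan (2020). They take $\eta=\Delta^\mu$ and $\beta=b_2^2$, for which
$$h^2=\eta\lambda_1\Delta\big(2(1-\eta)+\eta(\lambda_1+\lambda_2)\big),\qquad \frac{\rho}{\rho-\sqrt\beta}=\frac{1-\eta+\eta\lambda_1+h}{\eta\lambda_1\Delta+h}.$$
Thus their condition (15) selects the least integer $m$ allowed by (6), and their condition (16) is our batch size condition with 128 in place of 65.

## 4 Practical Considerations

Every parameter choice covered by the original theorems is covered here, so the runtime bounds derived from them carry over. Theorem 3.4 also allows the momentum to be computed from any estimate of $\lambda_2$ in $[\lambda_2,\lambda_1)$.

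Like the original theorems, ours concern the unnormalized iterates (1) and (2). Normalizing for numerical stability preserves the direction of each iterate, but $\tilde\theta_s$ is defined before that random rescaling.

The original proofs use $K=E\|C_t-C\|^2$ and the relation $K=\sigma^2/|S|$ in their equation (7). Variances need not add in the spectral norm, so we avoid this step. We only apply $C_t-C$ to vectors, where Lemma A.1 supplies the factor $1/|S|$.

## 5 Conclusion

The global convergence of VR Power and VR HB Power follows from one variance bound for recurrence (2). Keeping the earlier iterates inside the noise terms, instead of expanding them, reduces that bound to a linear inequality in one unknown.

## A Supplementary Material

The proofs use two standard facts, one on sample means and one on Chebyshev polynomials. Both are proved in Section A.2.

### A.1 Main Results

**Proof of Lemma 3.1.** By (2) and (3), we have $e_0=e_1=0$ and $e_{t+1}=2Be_t-\beta e_{t-1}+2\xi_t$. Since $q_0=0$ and $q_1=1$, induction gives
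$$e_t=\sum_{j=1}^{t-1}2q_{t-j}(B)\,\xi_j .$$
Each $\xi_j$ has mean zero given $S_1,\dots,S_{j-1}$. Hence $E[e_t]=0$, and distinct summands are orthogonal in expectation. Lemma A.1 gives $E\|\xi_j\|^2\le\eta^2\sigma^2E\|Pw_j\|^2/|S|$, and Lemma A.2 gives $\|2q_{t-j}(B)\|\le\rho^{t-j}/h$. Therefore
$$\frac{E\|e_t\|^2}{\rho^{2t}}\le\frac\gamma m\sum_{j=1}^{t-1}\frac{E\|Pw_j\|^2}{\rho^{2j}} .\tag{7}$$

For $j\ge1$, let $D_j=p_j(B)-p_j(b_1)I$. Since $Pw_0=0$ and $D_ju_1=0$,
$$P\,p_j(B)w_0=PD_jw_0=PD_jQw_0 .$$
Moreover, $\|D_j\|\le c\rho^j$. Indeed, every $p_j(b_k)$ lies in $[-\rho^j,\rho^j]$ by Lemma A.2. When $\beta=0$, we have $\rho=2b_1$, and $p_j(b_k)=(2b_k)^j/2$ lies in $[0,\rho^j/2]$.

Now let $M=\max_{t\le m}\rho^{-2t}E\|e_t\|^2$, which is finite because there are finitely many batch sequences. As $E[e_j]=0$,
$$E\|Pw_j\|^2=\|PD_jQw_0\|^2+E\|Pe_j\|^2\le\rho^{2j}\big(c^2\|Qw_0\|^2+M\big).$$
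Substituting this in (7) and maximizing over $t\le m$ yields
$$M\le\gamma\big(c^2\|Qw_0\|^2+M\big),\qquad\text{so}\qquad M\le\frac{c^2\gamma}{1-\gamma}\|Qw_0\|^2 .$$
Finally, $E\|e_m\|^2\le\rho^{2m}M\le4p_m(b_1)^2M$ by Lemma A.2. □

**Proof of Lemma 3.2.** Let $R$ be the factor in parentheses in (4). Condition on $w_0=\tilde w_s$. Since $Q$ commutes with $B$, Lemma 3.1 gives
$$E\|Qw_m\|^2=\|p_m(B)Qw_0\|^2+E\|Qe_m\|^2\le R\,p_m(b_1)^2\|Qw_0\|^2$$
and
$$E[(u_1^Tw_m)^2]\ge\big(u_1^TE[w_m]\big)^2=p_m(b_1)^2(u_1^Tw_0)^2 .$$
Average both inequalities over $\tilde w_s$. Since $p_m(b_1)>0$, the second shows by induction that every denominator $E[(u_1^T\tilde w_s)^2]$ is positive. Dividing the first by the second gives (4). □

**Proof of Theorem 3.3.** By Section 2.2, we may apply Lemma 3.2 with $\beta=0$. Then $h=b_1$ and $c=1/2$. By (5), $\gamma\le1/5$, so the second term in (4) is at most $1/4$. The first term is
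$$(b_2/b_1)^{2m}\le\exp\big(-2m(b_1-b_2)/b_1\big)\le1/2 .$$
Hence $\tilde\theta_{s+1}\le\frac34\tilde\theta_s$, and $(3/4)^\tau\tilde\theta_0\le\epsilon$ by the choice of $\tau$. □

**Proof of Theorem 3.4.** By (6), $\gamma\le1/65$. Since $c\le2$, the second term in (4) is at most $16/64=1/4$. For $k\ge2$ we have $b_k\le\sqrt\beta$, so by Lemma A.2 the first term is at most
$$4(\sqrt\beta/\rho)^{2m}\le4\exp\big(-2m(\rho-\sqrt\beta)/\rho\big)\le1/2 .$$
Again $\tilde\theta_{s+1}\le\frac34\tilde\theta_s$, and the conclusion follows. □

### A.2 Technical Lemmas

**Lemma A.1.** *For every fixed $x\in\mathbb R^d$, we have $E[(C_t-C)x]=0$ and $E\|(C_t-C)x\|^2\le\sigma^2\|x\|^2/|S|$.*

*Proof.* The vectors $v_l=(a_la_l^T-C)x$ sum to zero, and $(C_t-C)x$ is the average of $|S|$ uniform draws from them. Its mean is therefore zero. Two different draws have expected inner product $0$ with replacement, and $-\sum_l\|v_l\|^2/(n(n-1))\le0$ without replacement. Thus
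$$E\|(C_t-C)x\|^2\le\frac1{n|S|}\sum_{l=1}^n\|v_l\|^2\le\frac{\sigma^2\|x\|^2}{|S|}.\qquad\square$$

**Lemma A.2.** *For $t\ge1$ and $0\le x\le b_1$,*
$$|p_t(x)|\le p_t(b_1),\qquad h\,|q_t(x)|\le\tfrac12\rho^t\le p_t(b_1)\le\rho^t .$$
*If also $x\le\sqrt\beta$, then $|p_t(x)|\le\beta^{t/2}$.*

*Proof.* Choose $y\in\mathbb C$ with $y^2=x^2-\beta$, so that $x\pm y$ are the roots of $r^2=2xr-\beta$. Then
$$p_t(x)\pm y\,q_t(x)=(x\pm y)^t,\qquad q_{t+1}(x)=x\,q_t(x)+p_t(x),\tag{8}$$
because in each identity both sides satisfy (3) and agree at $t=0,1$. In particular,
$$p_t(x)=\frac{(x+y)^t+(x-y)^t}{2}=\sum_{0\le i\le t/2}\binom t{2i}x^{t-2i}(x^2-\beta)^i .$$

For $0\le x\le\sqrt\beta$, we have $|x\pm y|=\sqrt\beta$, so $|p_t(x)|\le\beta^{t/2}=p_t(\sqrt\beta)$. For $x\ge\sqrt\beta$, the sum is nonnegative and nondecreasing in $x$. Hence $|p_t(x)|\le p_t(b_1)$ on $[0,b_1]$. The second identity in (8) then gives $|q_t(x)|\le q_t(b_1)$ by induction.

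At $x=b_1$ and $y=h$, the first identity reads
$$p_t(b_1)+hq_t(b_1)=\rho^t,\qquad p_t(b_1)-hq_t(b_1)=(b_1-h)^t\ge0 .$$
Since $q_t(b_1)\ge0$, these give $hq_t(b_1)\le\frac12\rho^t\le p_t(b_1)\le\rho^t$. □
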